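# Treatment Effects from Network Data When It Is Unknown Which Links and Treatments Are Confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit's exposure in a network is built from many binary components, namely ties and treatments, and any subset of them may be confounded. Each subset calls for its own propensity score. The marginal and network-conditional scores compared by Liu (2026) are two such scores. We ask whether the analyst has to choose, and show that the answer depends only on the set of assignments that produce the exposure level. Ignorance of the confounded subset never costs identification if and only if this set meets every face of the cube in a connected set. One weight works for all identifying subsets, and regular estimation is possible, if and only if the set is *ample*, that is, extremal in Pajor's form of the Sauer–Shelah inequality. The weight is explicit. Monotone binary exposures and share thresholds qualify. Having exactly $z$ treated neighbors does not in general, and we find the sharp restriction that repairs it. Finally, the variance cost of not knowing whether ties or treatments are confounded is at most a constant times the sum of the two separate costs. Under overlap, the constant does not depend on group size.

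*Keywords:* Ample Sets, Interference, Multiple Robustness, Network Formation, Propensity Score

## 1 Introduction

Under interference, a unit's exposure depends both on whom it knows and on who is treated (Aronow and Samii, 2017). Liu (2026) treats the network and the treatment vector as one joint assignment and compares two scores. The marginal score averages over both parts and needs both to be unconfounded. The network-conditional score (Forastiere et al., 2021) allows confounded ties but still needs unconfounded treatments.

The joint view suggests many other possibilities. Ties may be unconfounded while treatments are not. The tie may be the problem for one potential neighbor and the treatment for another. We call the set of confounded components the *pattern*. An analyst who knows the pattern can condition on it and average over everything else. In practice the pattern is unknown.

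We ask when a single estimator does the work of all these scores, in the sense of being valid under every pattern that would identify the estimand if it were known. There are three main results.

1. **Arbitrary exposure mappings.** Proposition 2 gives one necessary and sufficient condition for identification and a strictly stronger one for regular estimation. When the second holds, it gives the weight.
2. **The number of treated neighbors.** A common weight exists at level $z$ provided the pairs whose tie and treatment are both confounded lie in a known set of size at most $z$. This is sharp (Proposition 4). The population mean and the effect on the exposed have closed-form weights (Proposition 5).
3. **Efficiency.** Proposition 6 determines the price of not knowing whether ties or treatments are confounded, up to a factor that does not grow with the group.

The closest work concerns identification in a union of causal models. Arkhangelsky and Imbens (2022) find panel weights that are valid under either an outcome model or an assignment model. Sun et al. (2023) identify a homogeneous linear effect when an unknown subset of binary instruments is invalid. They use products of centered variables, as Vansteelandt et al. (2008) do for interactions, and our simplest weight uses the same device. In our problem effects are unrestricted, so a weight must vanish outside one exposure level. That support constraint is what makes existence a combinatorial question. The shift-share literature has a parallel choice between exogenous shares (Goldsmith-Pinkham et al., 2020) and exogenous shocks (Borusyak et al., 2022), which those papers develop as separate designs.

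Ample sets, also called lopsided or extremal sets, go back to Lawrence (1983) and Bollobás and Radcliffe (1995). See Bandelt et al. (2006) and Chalopin et al. (2022). We use their known characterization by Euler characteristics (Wiedemann, 1986). We know of no earlier connection between them and confounding.

Section 2 gives an example, Section 3 the setup, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

## 2 A Motivating Example

Liu (2026) estimates the effect of having friends who adopted a messaging service in Ugandan villages. The estimates shrink after adjustment for latent sociability, which casts doubt on the ties. Adopters also cluster among friends more than the fitted models imply, which casts doubt on adoption.

Consider a resident with one potential friend. Let $W$ indicate the tie and $D$ the friend's adoption. Let $y_{wd}$ be the mean of the no-exposure outcome $Y(0)$ given $(W,D)=(w,d)$. Only $y_{11}$ is unobserved. If only the tie is confounded, then $y_{11}=y_{10}$ and $y_{01}=y_{00}$. If only adoption is confounded, then $y_{11}=y_{01}$ and $y_{10}=y_{00}$. In both cases
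$$y_{11}=y_{10}+y_{01}-y_{00},$$
so there is no need to choose.

Now take two potential friends, put $A_j=W_jD_j$, and consider the level "exactly one adopter friend." If both components of the first pair are confounded, we may have $Y(1)=A_1$. If both components of the second are, we may have $Y(1)=1-A_2$. The two cases produce the same data, because $A_1=1-A_2$ whenever $Y(1)$ is observed. They generally give different population means. Each pattern identifies the mean, but their union does not.

## 3 Setup

### 3.1 Notation

Fix a unit in a group. Until Section 4.5, everything is conditional on the group's covariates. Let $V\in\{0,1\}^n$ list the ties and treatments on which the unit's exposure depends. Write $f$ for its law and $V_C$ for the subvector indexed by $C$.

**Assumption 1 (Exposure mapping and full support).** The observed outcome is $Y=Y(T)$, where $T=e(V)$ for a known map $e$. Potential outcomes are integrable, and $f(v)>0$ for all $v$.

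The components need not be independent. Fix a level $t$ with nonempty *level set*
$$\Omega=\{v:e(v)=t\}.$$
A *face* of the cube is obtained by fixing some coordinates and leaving the others free. We write $[y,S]$ for the face through $y$ with free coordinates $S$. A subset of the cube is *connected* if any two of its points are joined within it by single-coordinate flips.

### 3.2 Causal quantities of interest

A *target* is a function $\phi\ge0$ on the cube with $E\phi(V)=1$. It defines the estimand
$$\theta_\phi=E[\phi(V)Y(t)].$$
The choice $\phi\equiv1$ gives the population mean. Taking $\phi$ proportional to $1\{T=t'\}$ gives the mean among units exposed to $t'$. Taking it proportional to the indicator of having enough ties gives the feasible-population mean. Liu's population effect, effect on the exposed and feasible-population effect are differences of such means.

### 3.3 Patterns of confounding

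**Assumption 2 (Unconfoundedness outside $C$).** For a pattern $C\subseteq\{1,\dots,n\}$, $Y(t)$ is independent of $V$ given $V_C$.

The empty pattern justifies the marginal score $r=\Pr(T=t)$. The pattern of all ties justifies the network-conditional score. In general the score is $r^C=\Pr(T=t\mid V_C)$.

We call $C$ *admissible* for $\phi$ if, for each $x$ with $\phi(x)>0$, some $y\in\Omega$ has $y_C=x_C$. This is positivity of $r^C$ on the target. For the population mean, it says that $\Omega$ *shatters* $C$: every value of $v_C$ occurs in $\Omega$.

A *weight* is a real function $\omega$ on the cube that vanishes outside $\Omega$. It is *valid* under $C$ if $E[\omega(V)Y]=\theta_\phi$ whenever Assumption 2 holds with pattern $C$.

**Lemma 1 (A known pattern).** *A weight is valid under $C$ if and only if*
$$E[\omega\mid V_C]=E[\phi\mid V_C].\tag{1}$$
*The estimand is identified under $C$ if and only if $C$ is admissible. In that case $1_\Omega E[\phi\mid V_C]/r^C$ is valid.*

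## 4 Weighting without Knowing the Pattern

### 4.1 Common weights

Let $\Sigma$ be a nonempty family of admissible patterns. The estimand is *identified under $\Sigma$* if it is determined by the law of $(V,Y)$ together with the knowledge that Assumption 2 holds for some $C\in\Sigma$. A *common weight* is a weight valid under every $C\in\Sigma$. Let $\sigma^2(\Sigma)$ be the least second moment of a common weight. A weight is *universal* if it is valid under all admissible patterns.

Restricting attention to weighting loses nothing for regular inference. To state this, take $G$ independent copies of $(V,Y)$, with $f$ known. For $C\in\Sigma$ and a function $h$ of $v_C$, let $P_{G,h}$ be the law under which
$$Y(t)=G^{-1/2}h(V)+\varepsilon.$$
Here $\varepsilon$ is standard normal and independent of $V$, and all other potential outcomes equal $\varepsilon$. An estimator is *regular on $\Sigma$* if $\sqrt G(\hat\theta-\theta_\phi)$ has the same limit law along all these sequences.

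**Proposition 1 (Regular estimation).** *An estimator regular on $\Sigma$ exists if and only if a common weight exists. The smallest variance of the limit law is then $\sigma^2(\Sigma)$.*

The argument follows the reasoning of Robins and Rotnitzky (2001) for union models.

### 4.2 Which exposure mappings allow it

Every subset of the cube shatters at least as many sets as it has points (Pajor, 1985). It is called *ample* if the two numbers are equal.

**Proposition 2 (Identification and universal weights).** *Suppose Assumption 1 holds.*

*(a) Every target is identified under the family of all its admissible patterns if and only if every nonempty intersection of $\Omega$ with a face is connected.*

*(b) The following are equivalent.*

- *(i) $\Omega$ is ample.*
- *(ii) Every target has a universal weight.*
- *(iii) The population mean has a universal weight for a set of product laws whose success probabilities have positive Lebesgue measure in $(0,1)^n$.*

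*(c) If $\Omega$ is ample, a universal weight is*
$$\omega(y)=\frac1{f(y)}\sum_{S:\,[y,S]\subseteq\Omega}(-1)^{|S|}\,E\big[\phi(V)\,1\{V_k\ne y_k\text{ for all }k\in S\}\big].\tag{2}$$
*For the population mean it is the only one.*

A count explains part (b). For the population mean, a weight has one unknown for each point of $\Omega$, and (1) imposes one equation for each shattered set. By Pajor's inequality there are never spare unknowns. If $\Omega$ is not ample, then for almost every product law no estimator of the population mean is regular on all admissible patterns.

When $\Omega$ consists of the independent sets of a graph, $f$ is a product law and $\phi\equiv1$, the measure $f\omega$ is the inclusion–exclusion measure of Shearer (1985).

To apply the proposition, suppose the unit has $m$ potential neighbors, with ties $W_j$ and treatments $D_j$. Call pair $j$ *active* if $A_j=W_jD_j=1$, and put $Z=\sum_jA_j$.

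**Proposition 3 (Standard exposure mappings).**

*(a) Both level sets of any monotone binary exposure mapping are ample.*

*(b) For $0\le c<1$, the set $\{Z>c\sum_jW_j\}$ and its complement are ample.*

*(c) For $1\le z_1\le z_2\le m-1$, the set $\{z_1\le Z\le z_2\}$ is not ample. It satisfies the condition of Proposition 2(a) if and only if $z_1<z_2$.*

Part (a) includes "at least $z$ treated neighbors" and "some treated unit within distance two." The share threshold in (b) is not monotone in the ties, yet it qualifies. Part (c) shows that identification and regular estimation are different requirements.

**Table 1.** What holds for all targets when the pattern is unknown ($m\ge3$).

| Exposure level | Identification | Regular estimation |
|---|---|---|
| No treated neighbor, or at least $z$ | yes | yes |
| Treated share above a threshold | yes | yes |
| One or two treated neighbors | yes | no |
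| Exactly one treated neighbor | no | no |

### 4.3 The number of treated neighbors

Liu's exposure consists of own treatment $D_i$ and the count $Z$. We take $V=(W_j,D_j)_{j\le m}$ and absorb own treatment into the outcome by setting
$$Y(z)=1\{D_i=d\}\,Y_i(d,z)/\Pr(D_i=d).$$
The estimand is then $E[\phi\,Y_i(d,z)\mid D_i=d]$. The conditioning can be dropped if $D_i$ is independent of $(V,Y_i(d,z))$.

The counterexample in Section 2 used pairs whose tie and treatment were both confounded. For $B\subseteq\{1,\dots,m\}$, let $\Sigma_B$ be the family of patterns that contain both $W_j$ and $D_j$ only when $j\in B$. Thus $\Sigma_\emptyset$ says that in each pair at least one of the two components is unconfounded. Which one may vary from pair to pair.

**Proposition 4 (Doubly confounded pairs).** *Let $\Omega=\{Z=z\}$ with $1\le z\le m-1$.*

*(a) If $|B|\le z$, every target has a weight that is valid under all of its admissible patterns in $\Sigma_B$.*

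*(b) If $|B|>z$, some target is not identified under a family of two admissible patterns in $\Sigma_B$.*

Closed forms are available under Liu's model of common exposure with dyadic links and no latent variables.

**Assumption 3 (Independent components).** The variables $W_j$ and $D_j$, $j\le m$, are independent, with success probabilities $p_j,\pi_j\in(0,1)$.

Define
$$\xi_j=\frac{(W_j-p_j)(D_j-\pi_j)}{(1-p_j)(1-\pi_j)},\qquad s_j=E\xi_j^2=\frac{p_j\pi_j}{(1-p_j)(1-\pi_j)}.$$

**Proposition 5 (Closed-form weights).** *Suppose Assumptions 1 and 3 hold.*

*(a) The universal weight for the population mean at $z=0$ is $\prod_j(1-\xi_j)$. Its second moment is $\prod_j(1+s_j)$. It is nonnegative if $p_j+\pi_j\le1$ for all $j$.*

*(b) For the population mean at $z\ge1$, a pattern $C\in\Sigma_\emptyset$ is admissible if and only if $|C|\le m-z$. One weight valid under all these patterns is*
$$\frac{1\{Z=z\}}{f(V)}\int_0^1zu^{z-1}\prod_{j:\,10}(p_j-u)\prod_{j:\,01}(\pi_j-u)\prod_{j:\,00}(1-p_j-\pi_j+u)\,du,\tag{3}$$
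*where each product runs over the pairs with the stated value of $(W_j,D_j)$.*

*(c) For $E[Y(z)\mid Z=z+k]$, with $z,k\ge0$ and $z+k\le m$, one weight valid under all $3^m$ patterns in $\Sigma_\emptyset$ is*
$$\frac{(-1)^k\,1\{Z=z\}}{\binom{z+k}{z}\Pr(Z=z+k)}\sum_{J\subseteq\{j:A_j=0\},\ |J|=k}\ \prod_{j\in J}\xi_j.\tag{4}$$
*Its second moment is at most $\exp(7\sum_js_j)/\Pr(Z=z+k)^2$.*

The marginal score needs all $2m$ components to be unconfounded. Weight (3) estimates the same population mean, including for units with fewer than $z$ ties. It needs only $m+z$ unconfounded components, at least one in each pair, and their positions need not be known. Weight (4) gives the effect on the exposed relative to any lower count with only $m$ of them.

### 4.4 Efficiency

Let $C_W$ be the pattern of all ties and $C_D$ that of all neighbors' treatments. The marginal weight $1_\Omega/r$ has second moment $1/r$. Define the excess variances
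$$\Delta_W=\sigma^2(\{C_W\})-\tfrac1r,\qquad\Delta_D=\sigma^2(\{C_D\})-\tfrac1r,\qquad\Delta_{WD}=\sigma^2(\{C_W,C_D\})-\tfrac1r.$$
For the population mean at a level every unit can reach, $\Delta_W=E[1/r^{C_W}]-1/r$ is the term in Liu's efficiency comparison. The quantity $\Delta_{WD}$ is the price of allowing either pattern.

Existence of a common weight does not by itself bound this price, since the number of constraints grows exponentially in $m$. The price is governed by the *maximal correlation* $\rho$ of ties and treatments given $Z=z$. This is the largest conditional correlation between a function of $W=(W_j)$ and a function of $D=(D_j)$.

**Proposition 6 (The price of not knowing).** *Suppose Assumptions 1 and 3 hold, $\Omega=\{Z=z\}$ with $0\le z\le m-1$, and both $C_W$ and $C_D$ are admissible for $\phi$. Then*
$$\frac{\Delta_W+\Delta_D}{1+\rho}\le\Delta_{WD}\le\frac{\Delta_W+\Delta_D}{1-\rho}.\tag{5}$$
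*For $z=0$, $\rho=\max_j\sqrt{p_j\pi_j}$. For every $z$, with $\epsilon=1-\max_j\pi_j$,*
$$1-\rho^2\ \ge\ \epsilon\,\max\Big\{\min_j\pi_j(1-p_j),\ \frac{\epsilon r}{(z+1)^2}\Big\}.\tag{6}$$

The first term in (6) is uniform in both the level and the group size. The second covers sparse networks with rare treatment. It needs only a lower bound on the marginal score and treatment probabilities bounded away from one. By Proposition 1, the lower bound in (5) applies to every regular estimator.

For a numerical comparison at $z=0$, take $m=200$, $p_j=0.075$ and $\pi_j=0.045$. These values are close to the village size, density and adoption rate in Liu's application. The marginal, network-conditional and universal weights have second moments $1.97$, $2.02$ and $2.14$. Validity under all $3^{200}$ admissible patterns therefore costs nine percent relative to the marginal score. Dense groups are more expensive: for $m=3$ and $p_j=\pi_j=1/2$, the three values are $2.37$, $3.38$ and $8$.

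### 4.5 Estimation and inference

Now restore covariates and suppose that $G$ groups of bounded size are drawn independently from a common law. Let $\phi_{ig}\ge0$ be a known bounded function of group $g$'s assignment and covariates. Since (1) is linear, we do not normalize it. Put $\Phi_g=\sum_i\phi_{ig}$, assume $E\Phi_g>0$, and define
$$\theta=E\Big[\sum_i\phi_{ig}Y_{ig}(t)\Big]\Big/E\Phi_g.$$

A finite-dimensional parameter $\eta$ indexes a working assignment law $f_\eta$ and an outcome prediction $\mu_{ig}(\eta)$ that depends only on covariates. Let $\omega_{ig}(\eta)$ be a common weight for a family $\Sigma_{ig}$, computed under $f_\eta$. The augmented estimator is
$$\hat\theta=\frac{\sum_g\Psi_g(\hat\eta)}{\sum_g\Phi_g},\qquad\Psi_g(\eta)=\sum_i\big\{\omega_{ig}(\eta)\,(Y_{ig}-\mu_{ig}(\eta))+\phi_{ig}\,\mu_{ig}(\eta)\big\}.$$

**Assumption 4 (Working models).** For some $\eta^*$, $\hat\eta-\eta^*=G^{-1}\sum_g\ell_g+o_p(G^{-1/2})$, where $\ell_g$ is a centered, square-integrable function of group $g$'s data. Near $\eta^*$, $\Psi_g$ is continuously differentiable, and it and its gradient have a square-integrable envelope.

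**Proposition 7 (Asymptotic normality).** *Suppose Assumptions 1 and 4 hold. Suppose that for each unit and almost every covariate value, there is a $C\in\Sigma_{ig}$ for which Assumption 2 holds and $f_{\eta^*}(\cdot\mid V_C)$ is the true conditional law. Then*
$$\sqrt G(\hat\theta-\theta)\xrightarrow{d}N\!\left(0,\ \frac{E\big[(\Psi_g(\eta^*)-\theta\Phi_g+E[\nabla\Psi_g(\eta^*)]'\ell_g)^2\big]}{(E\Phi_g)^2}\right).$$

The pattern may differ across units. The outcome model may be wrong, and so may the model for the confounded components.

**Remark 1 (When everything is confounded).** By linearity, a common weight stays unbiased when $E[Y(t)\mid V]$ is a sum of functions of the subvectors $V_C$, $C\in\Sigma$. The weight in Proposition 5(a) has a further property. Suppose that, given a latent $U$, the components are independent of each other and of $Y(0)$, with probabilities $p_j(U)$ and $\pi_j(U)$. Conditioning on $U$ gives
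$$E[\omega Y]=E\Big[Y(0)\prod_j\Big(1-\frac{(p_j(U)-p_j)(\pi_j(U)-\pi_j)}{(1-p_j)(1-\pi_j)}\Big)\Big].$$
Bias therefore enters only through products of the two kinds of confounding.

## 5 Conclusion

Viewing ties and treatments as one assignment produces a propensity score for every pattern of confounding. The analyst can avoid choosing among them, for all targets, exactly when the level set is ample. For the number of treated neighbors, it is enough that no potential neighbor be confounded through both the tie and the treatment. A formation model can thus be used to weaken the identifying assumption, whereas the marginal score strengthens it.

The results have limits. They take the exposure mapping to be correct and do not help under inadmissible patterns. In particular, the population mean at $z\ge1$ remains unidentified if all ties are confounded without restriction. The weights can be negative, and (3) is large in sparse networks, where some of the scores $r^C$ it replaces are small. Inference from a single network is not treated here.

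## Appendix A: Proofs

Condition (1) says that the signed measure $f\omega$, which is supported on $\Omega$, has the same $C$-marginal as $f\phi$. We use this form freely. In counterexamples, potential outcomes at levels other than $t$ are zero.

### A.1 Proof of Lemma 1 (a known pattern)

Under Assumption 2, $h=E[Y(t)\mid V]$ is a function of $V_C$, and every such function can occur. The bias of a weight is $E[(\omega-\phi)h]$, which gives (1). If $C$ is admissible, the stated weight satisfies (1). If admissibility fails at $x$, then $Y(t)=0$ and $Y(t)=1\{V_C=x_C\}$ give the same data but different values of $\theta_\phi$. ∎

### A.2 Proof of Proposition 1 (regular estimation)

If $\omega$ is a common weight, then under $P_{G,h}$ the estimator $G^{-1}\sum_g\omega(V_g)Y_g$ satisfies
$$\sqrt G(\hat\theta-\theta_\phi)=G^{-1/2}\sum_g\omega(V_g)\varepsilon_g+o_p(1).$$
It is therefore regular, with limit variance $E\omega^2$.

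Conversely, let $\hat\theta$ be regular. Let $H$ be the span of all functions of the subvectors $v_C$, $C\in\Sigma$. For $h\in H$ put $\psi(h)=E[\phi h]$ and
$$\Gamma_G(h)=G^{-1/2}\sum_g1_\Omega(V_g)h(V_g)Y_g.$$
Under $P_{G,0}$, a subsequence of $(\sqrt G\hat\theta,\Gamma_G)$ converges in law to some $(L,\Gamma)$. The process $\Gamma$ is linear and centered Gaussian on the finite-dimensional space $H$, with $E\Gamma(h)^2=E[1_\Omega h^2]$. The log likelihood ratio of $P_{G,h}$ to $P_{G,0}$ is $\Gamma_G(h)-\frac12E[1_\Omega h^2]+o_p(1)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under a contiguous alternative is the null limit law tilted by the limiting likelihood ratio. For $h$ a function of one $v_C$ and real $a,s$, regularity thus gives
$$E\big[e^{isL}e^{a\Gamma(h)-a^2E\Gamma(h)^2/2}\big]=e^{isa\psi(h)}Ee^{isL}.$$
Differentiating at $a=0$,
$$E[e^{isL}\Gamma(h)]=is\,\psi(h)\,Ee^{isL}.\tag{7}$$
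Both sides are linear in $h$, so (7) holds on all of $H$.

If $h$ vanishes on $\Omega$, then $\Gamma(h)=0$, and (7) with small $s\ne0$ gives $\psi(h)=0$. Hence $1_\Omega h\mapsto\psi(h)$ is a well-defined linear functional on $1_\Omega H$. Its $L^2(f)$ representer $\omega^*=1_\Omega h^*$ is a common weight. Any other common weight differs from $\omega^*$ by a function orthogonal to $1_\Omega H$, so $E(\omega^*)^2=\sigma^2(\Sigma)$.

If $L$ has finite variance, differentiating (7) at $s=0$ gives $E[L\Gamma(h^*)]=\sigma^2(\Sigma)=E\Gamma(h^*)^2$. The Cauchy–Schwarz inequality then gives $\operatorname{var}L\ge\sigma^2(\Sigma)$. ∎

### A.3 Proof of Proposition 2 (identification and universal weights)

**Step 1: connectedness suffices.** Take two laws with admissible patterns $C_1,C_2$ and the same observed law. Their conditional means $h_k=E_k[Y(t)\mid V]$ depend only on $V_{C_k}$ and agree on $\Omega$.

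Let $\phi(x)>0$, and choose $y^k\in\Omega$ agreeing with $x$ on $C_k$. Join $y^1$ to $y^2$ within $\Omega$ without changing the coordinates in $C_1\cap C_2$. Each flip preserves $h_1$ or $h_2$, and hence their common value. Thus $h_1(x)=h_1(y^1)=h_2(y^2)=h_2(x)$, and the two estimands agree.

**Step 2: connectedness is necessary.** Suppose some face meets $\Omega$ in a disconnected set. Choose $y,y'$ in different components at minimum Hamming distance. They differ on a set $S$ with $|S|\ge2$. By minimality, $[y,S]\cap\Omega=\{y,y'\}$.

Split $S$ into nonempty parts $S_1,S_2$, and put $C_k=S^c\cup S_k$. Let $x$ agree with $y$ on $C_1$ and with $y'$ on $C_2$. Both patterns are admissible for the target concentrated at $x$. The two choices $Y(t)=1\{V_{C_k}=y_{C_k}\}$, $k=1,2$, both equal $1\{V=y\}$ on $\Omega$. They take the values $1$ and $0$ at $x$. This proves (a).

**Step 3: Euler characteristics.** For a subset $\Omega'$ of the cube, let $\chi(\Omega')=\sum_Q(-1)^{\dim Q}$, where the sum is over all faces $Q\subseteq\Omega'$. Ample sets have the following known property, whose proof we include:
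$$\chi(\Omega\cap F)=1\quad\text{for every face }F\text{ that meets }\Omega.\tag{E}$$

Write $\operatorname{sh}\Omega$ for the family of shattered sets, which is empty when $\Omega$ is. Split $\Omega$ along a coordinate $k$ into $\Omega_0,\Omega_1\subseteq\{0,1\}^{n-1}$. The shattered sets that omit $k$ form $\operatorname{sh}(\Omega_0\cup\Omega_1)$. Those that contain $k$ correspond to $\operatorname{sh}\Omega_0\cap\operatorname{sh}\Omega_1$. Hence
$$|\operatorname{sh}\Omega|\ge|\operatorname{sh}\Omega_0|+|\operatorname{sh}\Omega_1|,\qquad|\operatorname{sh}\Omega|\ge|\operatorname{sh}(\Omega_0\cup\Omega_1)|+|\operatorname{sh}(\Omega_0\cap\Omega_1)|.$$
The first inequality gives Pajor's inequality by induction.

If $\Omega$ is ample, equality holds throughout. Then $\Omega_0$, $\Omega_1$ and $\Omega_0\cap\Omega_1$ are ample, and $\operatorname{sh}(\Omega_0\cap\Omega_1)=\operatorname{sh}\Omega_0\cap\operatorname{sh}\Omega_1$. In particular, $\Omega_0\cap\Omega_1$ is nonempty when both halves are. Since
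$$\chi(\Omega)=\chi(\Omega_0)+\chi(\Omega_1)-\chi(\Omega_0\cap\Omega_1),$$
induction gives $\chi=1$ for every nonempty ample set. Repeated splitting shows that $\Omega\cap F$ is ample, which proves (E).

**Step 4: (E) implies (ii) and formula (2).** For a point $x$ and a face $Q$, let $y(Q,x)$ be the vertex of $Q$ that differs from $x$ in every free coordinate. Define a signed measure on $\Omega$ by
$$\kappa_x=\sum_{Q\subseteq\Omega}(-1)^{\dim Q}\delta_{y(Q,x)}.$$
Let $F_S=\{v:v_S=x_S\}$. Then $y(Q,x)\in F_S$ if and only if $Q\subseteq F_S$. Therefore $\kappa_x(F_S)=\chi(\Omega\cap F_S)$.

If $F_C$ meets $\Omega$, then (E) gives $\kappa_x(F_S)=1=\delta_x(F_S)$ for all $S\subseteq C$. The indicators of these faces span the functions of $v_C$. So $\kappa_x$ and $\delta_x$ have the same $C$-marginal. It follows that $f\omega=\sum_xf(x)\phi(x)\kappa_x$ defines a universal weight. Collecting the terms at $y$ gives (2).

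**Step 5: (ii) implies (iii).** Apply (ii) to the target concentrated at $x$. This gives a signed measure on $\Omega$ with the same $C$-marginal as $\delta_x$ for every shattered $C$. Averaging these measures over $x$ under any product law gives a universal weight for the population mean under that law.

**Step 6: (iii) implies (i), and uniqueness.** Consider the linear map
$$M:\mathbb R^\Omega\to\mathbb R^{\operatorname{sh}\Omega},\qquad(M\kappa)_S=\sum_{y\in\Omega}\kappa(y)\prod_{k\in S}y_k.$$
If the product law with probabilities $(a_k)$ has a universal weight, then $(\prod_{k\in S}a_k)_S$ lies in the range of $M$. If this range were proper, $(a_k)$ would lie in the zero set of a fixed nonzero polynomial, which is a null set. So (iii) makes $M$ onto, and $|\operatorname{sh}\Omega|\le|\Omega|$. Thus $\Omega$ is ample and $M$ is bijective. For any $f$, validity for the population mean determines $M(f\omega)$, so the universal weight is unique. ∎

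### A.4 Proof of Proposition 3 (standard exposure mappings)

(a) A set closed under changing ones to zeros shatters exactly the supports of its points, so it is ample. Exchanging zeros and ones handles the other level set.

(b) By Steps 4–6 above, it suffices to verify (E). Let $g(w,d)=w(d-c)$, so that the first set is $\{\sum_jg(W_j,D_j)>0\}$. Every subset of a square other than the two diagonals satisfies (E). Since $g(0,0)=g(0,1)$, no superlevel set of $g$ is a diagonal.

For a face $F_j$ of the square, define the signed measure
$$\nu_j=\sum_{Q\subseteq F_j}(-1)^{\dim Q}\delta_{\min_Qg}.$$
For every real $a$,
$$\nu_j([a,\infty))=\chi(F_j\cap\{g\ge a\})=1\{\max_{F_j}g\ge a\}.$$
Thus $\nu_j$ is the point mass at $\max_{F_j}g$.

The faces of $F=\prod_jF_j$ are products of faces, and their dimensions and minima add. So $\chi(F\cap\{\sum_jg>0\})$ is the mass that $\nu_1*\cdots*\nu_m$ gives to $(0,\infty)$. This equals one when the intersection is nonempty. For the complement, use $-g$ and $[0,\infty)$.

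(c) Put $k=z_2-z_1+2$. Set all ties to one, fix $z_1-1$ treatments at one, leave $k$ treatments free, and fix the rest at zero. This face meets the level set in a $k$-cube with two opposite vertices removed. That set has $2^k-2$ points and shatters $2^k-1$ sets, so it is not ample. By Step 3, neither is the level set. When $z_1=z_2$, the intersection consists of two nonadjacent points.

Now let $z_1<z_2$, and take distinct $y,y'$ in the level set. It suffices to find a flip of $y$ toward $y'$ that stays in the set. A flip changes $Z$ by at most one, so only the end values need attention. If $Z(y)=z_1$ and every such flip lowers $Z$, then all differing coordinates lie in active pairs, and $Z(y')<z_1$. If $Z(y)=z_2$ and every such flip raises $Z$, then each differing coordinate is the only zero in its pair, and $Z(y')>z_2$. Both are impossible. ∎

### A.5 Proof of Proposition 4 (doubly confounded pairs)

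(a) The set $\{Z\ge z\}$ is ample, and any pattern admissible for $\{Z=z\}$ is admissible for it. Proposition 2 therefore gives a signed measure on $\{Z\ge z\}$ with all the required marginals.

Each point $y$ in its support has at least $Z(y)-z$ active pairs outside $B$. Choose exactly that many. In the product measure $\delta_y$, replace the factor $\delta_{11}$ of each chosen pair by
$$\delta_{10}+\delta_{01}-\delta_{00}.$$
This factor has the same two one-coordinate marginals as $\delta_{11}$. The replacement therefore preserves the $C$-marginal for every $C\in\Sigma_B$. The resulting measure is supported on $\{Z=z\}$.

(b) Suppose $\{1,\dots,z+1\}\subseteq B$. Let $C_1$ contain both components of pair 1, and let $C_2$ contain both components of pairs $2,\dots,z+1$. Add to each pattern all ties $W_j$ with $j>z+1$. Put
$$h_1=(1-A_1)\prod_{j>z+1}(1-W_j),\qquad h_2=\prod_{j=2}^{z+1}A_j\prod_{j>z+1}(1-W_j).$$
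Each $h_k$ depends only on $V_{C_k}$, and $h_1=h_2$ on $\{Z=z\}$.

Let $x$ have its first $z+1$ pairs active and all other coordinates zero. Deactivating pair 2 or pair 1 shows that $C_1$ and $C_2$ are admissible for the target at $x$. But $h_1(x)=0$ and $h_2(x)=1$. So the choices $Y(t)=h_k(V)$ give the same data and different estimands. ∎

### A.6 Proof of Proposition 5 (closed-form weights)

For $C\in\Sigma_\emptyset$, the pairs are independent given $V_C$, and $E[\xi_j\mid V_C]=0$. Also, $\xi_j=1$ when pair $j$ is active.

(a) The admissible patterns are exactly those in $\Sigma_\emptyset$. By the facts just noted, the product vanishes unless $Z=0$ and satisfies (1). Uniqueness follows from Proposition 2, and the second moment follows from independence. At $10$, $01$ and $00$, the factor $1-\xi_j$ equals, respectively,
$$\frac1{1-\pi_j},\qquad\frac1{1-p_j},\qquad\frac{1-p_j-\pi_j}{(1-p_j)(1-\pi_j)}.$$
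This gives the claim about signs.

(b) If $V_C=0$, then $Z\le m-|C|$, so the condition is necessary. Conversely, any pair touched by $C$ can be made inactive through its other coordinate, and exactly $z$ of the remaining pairs can be made active.

Let $\kappa_{j,u}$ put masses $p_j-u$, $\pi_j-u$ and $1-p_j-\pi_j+u$ on $10$, $01$ and $00$. Its total mass is $1-u$. It integrates $1-W_j$ to $1-p_j$, and $1-D_j$ to $1-\pi_j$. Weight (3) corresponds to the measure
$$\kappa=\sum_{|J|=z}\int_0^1zu^{z-1}\bigotimes_{j\in J}\delta_{11}\otimes\bigotimes_{j\notin J}\kappa_{j,u}\,du.$$

For $S\subseteq C$, put $h_S(v)=\prod_{k\in S}(1-v_k)$. Only sets $J$ that avoid the $|S|$ pairs touched by $S$ contribute to its integral. Since $|S|\le m-z$, the beta integral gives
$$\int h_S\,d\kappa=E[h_S]\binom{m-|S|}{z}\int_0^1zu^{z-1}(1-u)^{m-|S|-z}\,du=E[h_S].$$
The functions $h_S$ span the functions of $v_C$, so (1) holds.

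(c) Write
$$\binom{z+k}z1\{Z=z+k\}=\sum_{I,J}\ \prod_{j\in I}A_j\prod_{j\in J}A_j\prod_{j\notin I\cup J}(1-A_j),$$
where the sum is over disjoint sets with $|I|=z$ and $|J|=k$. For $j\in J$, replace $A_j$ by $A_j-\xi_j=-(1-A_j)\xi_j$. This preserves the conditional expectation given $V_C$. After normalization the result is (4).

The sum in (4) is at most $\prod_j(1+(1-A_j)|\xi_j|)$ in absolute value. Since $E[(1-A_j)|\xi_j|]=3p_j\pi_j\le3s_j$, the second moment of this product is at most $\prod_j(1+7s_j)$. ∎

### A.7 Proof of Proposition 6 (the price of not knowing)

For random elements $X,X'$ with finite ranges and maximal correlation $\varrho$, the best constant in
$$E\operatorname{var}(g(X)\mid X')\ge\gamma\operatorname{var}g(X)$$
is $\gamma=1-\varrho^2$. In particular, it is symmetric in $X$ and $X'$. We write $\lambda^J=\prod_{j\in J}\lambda_j$.

The next lemma is a special case of the spectral bounds for log-concave polynomials in Anari et al. (2019). We include a short proof.

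**Lemma 2.** *Let $J$ be a random $k$-subset of a finite set, $k\ge1$, with $\Pr(J)\propto\lambda^J$ and all $\lambda_j>0$. Let $R$ be a uniform $\ell$-subset of $J$. Then, for every $g$,*
$$E\operatorname{var}(g(J)\mid R)\ge(1-\ell/k)\operatorname{var}g(J).$$

*Proof.* The $k$th root of the $k$th elementary symmetric polynomial is concave on the positive orthant (Marcus and Lopes, 1957). Hence, for any reals $c_j$, the function $s\mapsto\log E\prod_{j\in J}(1+sc_j)$ is concave near zero. Its second derivative at zero gives
$$\operatorname{var}\sum_{j\in J}c_j\le E\sum_{j\in J}c_j^2.$$
If $j_1$ is a uniform element of $J$, this says that $\operatorname{var}E[c_{j_1}\mid J]\le Ec_{j_1}^2/k$. So the squared maximal correlation of $j_1$ and $J$ is at most $1/k$. This is the case $\ell=1$.

Given $j_1$, the rest of $J$ has a law of the same form with size $k-1$. Revealing $\ell$ elements in turn gives the factor $\prod_{i=0}^{\ell-1}(1-\frac1{k-i})=1-\ell/k$. ∎

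In Steps 1–3, all probabilities and moments are conditional on $Z=z$.

**Step 1: conditioning on the active set.** Let $I=\{j:A_j=1\}$ and $\lambda_j=p_j\pi_j/(1-p_j\pi_j)$. Then $\Pr(I)\propto\lambda^I$. Given $I$, the inactive pairs are independent, with
$$\Pr(W_j=1\mid I)=q_j:=\frac{p_j(1-\pi_j)}{1-p_j\pi_j}\ge\epsilon\lambda_j,\qquad\Pr(D_j=1\mid I)=\frac{\pi_j(1-p_j)}{1-p_j\pi_j}.$$
Within an inactive pair the correlation is $-\sqrt{p_j\pi_j}$.

For independent pairs, the maximal correlation of the two vectors is the largest maximal correlation of a single pair (Witsenhausen, 1975). This proves the formula for $z=0$, and with it (6) in that case.

For $z\ge1$, it shows that the squared maximal correlation given $I$ is at most $1-\epsilon$. Hence, for any $u(W)$ and $v(D)$,
$$\operatorname{var}(u-v)\ge E\operatorname{var}(u-v\mid I)\ge\epsilon\,E\operatorname{var}(u\mid I)\ge\epsilon\gamma_W\operatorname{var}u,$$
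where $\gamma_W$ is the constant $\gamma$ for the pair $(W,I)$. Minimizing over $v$ gives $1-\rho^2\ge\epsilon\gamma_W$. In the same way, $1-\rho^2\ge\epsilon\gamma_D$.

**Step 2: a bound on $\gamma_D$.** Let $\beta=\min_j\pi_j(1-p_j)$. Form $R$ by retaining each element of $I^c$ independently with probability $1-\beta$. The set $\{j:D_j=0\}$ can be generated by thinning $R$ further, with probabilities that do not depend on $I$.

The size $|R|$ is binomial and independent of $I$. Apply Lemma 2 to $I^c$, whose weights are $1/\lambda_j$. This gives
$$E\operatorname{var}(g(I)\mid D)\ge E\operatorname{var}(g(I)\mid R)\ge E\Big[1-\frac{|R|}{m-z}\Big]\operatorname{var}g(I).$$
Thus $\gamma_D\ge\beta$.

**Step 3: a bound on $\gamma_W$.** Put
$$\Lambda=\sum_j\lambda_j,\qquad\Lambda_R=\sum_{j\notin R}\lambda_j,\qquad\Lambda_-=\min_{|R|=z-1}\Lambda_R,\qquad K=\sum_{|I|=z}\lambda^I.$$
For a function $g$ of $I$, define
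$$\mathcal E=\frac1K\sum_{\{I,I'\}:\,|I\cap I'|=z-1}\lambda^{I\cup I'}\,(g(I)-g(I'))^2,$$
where the sum is over unordered pairs of $z$-sets.

First let $R$ be a uniform $(z-1)$-subset of $I$. Then $\Pr(R)=\lambda^R\Lambda_R/(zK)$, and given $R$ the missing element is $j$ with probability $\lambda_j/\Lambda_R$. Writing the conditional variance as a sum over pairs and using Lemma 2,
$$\frac{\operatorname{var}g}{z}\le E\operatorname{var}(g\mid R)\le\frac{\mathcal E}{z\Lambda_-}.\tag{8}$$

Next let $j_1,j_2,\dots$ be independent draws with probabilities $\lambda_j/\Lambda$, independent of $I$. For a $(z+1)$-set $J$, each of the $z+1$ ways to obtain $I\cup\{j_1\}=J$ has probability $\lambda^J/(K\Lambda)$. If $j_1\in I$, the union determines $I$. Hence
$$E\operatorname{var}(g\mid I\cup\{j_1\})=\frac{\mathcal E}{(z+1)\Lambda}.\tag{9}$$

Let $N$ be an independent Poisson variable with mean $\epsilon\Lambda$. The set $\{j_1,\dots,j_N\}$ contains each $j$ independently, with probability $1-e^{-\epsilon\lambda_j}\le q_j$. So $\{j:W_j=1\}$ can be generated as the union of $I$, this set, and a further independent set. On the event $N\ge1$, it is a function of $I\cup\{j_1\}$ and of variables independent of $(I,j_1)$. Therefore
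$$E\operatorname{var}(g\mid W)\ge(1-e^{-\epsilon\Lambda})\,E\operatorname{var}(g\mid I\cup\{j_1\}).$$

Combine this with (8), (9) and the inequality $1-e^{-x}\ge x/(1+x)$. Since $\epsilon\lambda_j\le q_j\le1$, we have $\epsilon\Lambda\le\epsilon\Lambda_-+z-1$. Hence
$$\gamma_W\ge\frac{\epsilon\Lambda_-}{(z+1)(1+\epsilon\Lambda)}\ge\frac{\epsilon\Lambda_-}{(z+1)(z+\epsilon\Lambda_-)}.$$
The event $Z=z$ requires an active pair outside any given $(z-1)$-set. A union bound under $f$ therefore gives $r\le\Lambda_-$. The last expression is increasing in $\Lambda_-$, so $\gamma_W\ge\epsilon r/(z+1)^2$. This proves (6), and in particular $\rho<1$.

**Step 4: the variance comparison.** Write a weight as $\omega=1_\Omega(1+h)/r$. Let $E_z$ and $\|\cdot\|$ refer to the law given $Z=z$. By (1) and admissibility, validity under $C_W$ and under $C_D$ is equivalent, respectively, to
$$E_z[h\mid W]=a:=\frac{rE[\phi\mid W]}{r^{C_W}}-1,\qquad E_z[h\mid D]=b:=\frac{rE[\phi\mid D]}{r^{C_D}}-1.$$
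Both $a$ and $b$ have $E_z$-mean zero. Under either constraint, then, $E\omega^2=(1+\|h\|^2)/r$. It follows that $r\Delta_W=\|a\|^2$ and $r\Delta_D=\|b\|^2$.

Let $M$ send a pair $(u(W),v(D))$ of $E_z$-centered functions to $u+v$. On centered functions, the two constraints together read $M^*h=(a,b)$. By the definition of $\rho$, the spectrum of $M^*M$ lies in $[1-\rho,1+\rho]$. The solution of least norm is $h=M(M^*M)^{-1}(a,b)$, so
$$r\Delta_{WD}=\big\langle(a,b),(M^*M)^{-1}(a,b)\big\rangle.$$
The spectral bounds give (5). ∎

### A.8 Proof of Proposition 7 (asymptotic normality)

Condition on the covariates and take the pattern $C$ in the hypothesis. Then $E[Y_{ig}(t)-\mu_{ig}(\eta^*)\mid V]$ is a function of $V_C$. Condition (1) involves only the conditional law given $V_C$, which is correct. Hence
$$E\big[(\omega_{ig}(\eta^*)-\phi_{ig})(Y_{ig}(t)-\mu_{ig}(\eta^*))\big]=0.$$
Summing over units and averaging over covariates gives $E\Psi_g(\eta^*)=\theta E\Phi_g$.

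By Assumption 4, the mean value theorem and the uniform law of large numbers for $\nabla\Psi_g$,
$$G^{-1/2}\sum_g\{\Psi_g(\hat\eta)-\theta\Phi_g\}=G^{-1/2}\sum_g\big\{\Psi_g(\eta^*)-\theta\Phi_g+E[\nabla\Psi_g(\eta^*)]'\ell_g\big\}+o_p(1).$$
The summands on the right are independent, identically distributed, centered and square integrable. The central limit theorem, together with $G^{-1}\sum_g\Phi_g\to E\Phi_g$, completes the proof. ∎
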